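# How to Probe Dependent Variables with a Log-Concave Joint Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that must pick a fast route or server can often afford to measure only a few candidates. Goel, Guha and Munagala modeled this as choosing, within a budget, a set of independent random variables whose expected minimum is small. In a network, however, the candidates share links, and their latencies are dependent.

We ask whether log-concavity can take the place of independence. Suppose that the joint tail function of the variables is log-concave and that we can only draw samples. For all fixed $\alpha\ge1$ and $\epsilon>0$, we give a polynomial-time algorithm that spends at most $\alpha$ times the budget and comes within a factor $1/(1-e^{-\alpha})+\epsilon$ of the best set. This is $e/(e-1)+\epsilon$ with no extra budget. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor is optimal for every $\alpha\ge 1$. The proof rests on an inequality which says that discarding probes at random is hardly worse than slowing all of them down. Under the stronger assumption of a log-concave law, we also show that the worst-case adaptivity gap for $k$ probes is $\Theta(k)$.

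## 1 Introduction

Consider a client that pings several servers and then connects to the fastest. Pings consume bandwidth, so the client uses past measurements to decide which servers to try. Goel, Guha and Munagala [11] formalized this as the MINIMUM-ELEMENT problem for independent latencies. They showed that the objective is hard to approximate within the budget, and designed algorithms that exceed it. When each variable has a log-concave tail, they obtain a $1+7\epsilon$ approximation with roughly $2\ln(1/\epsilon)$ times the budget.

In this application, the paths to different servers overlap, and one congested link delays all the servers behind it. We therefore consider the problem without independence.

**Problem 1.** *We are given samples of a non-negative random vector $X=(X_1,\dots,X_n)$, costs $c_i>0$, and a budget $C\ge\max_i c_i$. Choose a set $S$ of cost $c(S)\le C$ that minimizes $f(S)=\mathbf E[\min_{i\in S}X_i]$.*

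The log-concavity condition of [11] extends directly to vectors: we require the *joint tail*
$$F(x)=\Pr[X_i\ge x_i\text{ for all }i],\qquad x\in\mathbb R_+^n,$$
to be log-concave. For independent variables this is their condition. It also holds for route latencies and shortest-path distances in any network whose link delays have a log-concave joint density. Our question is what trade-off between budget and value this assumption allows on its own.

The analysis in [11] relies on the submodularity of $\log(1/f)$, and this property is lost.

**Example 1.1.** *Let $X_1$ be uniform on $[0,1]$, let $X_2=1-X_1$, and let $X_3=1/2$. The joint tail is log-concave. Adding $X_1$ to $\{X_3\}$ multiplies $f$ by $3/4$. Adding it to the larger set $\{X_2,X_3\}$ multiplies $f$ by $2/3$.*

One can still treat $\Pr[\min_{i\in S}X_i<t]$ as a coverage function and approximate it within $1-1/e$. That guarantee is too weak to give the right constant, even if it holds for all $t$ at once.

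**Example 1.2.** *Suppose that the best set has a minimum with tail $(e^{-t}-e^{-1})/(1-e^{-1})$ on $[0,1]$, and that our set has a minimum with tail $e^{-t}$. Both tails are log-concave, and the coverage guarantee holds at every $t$. The ratio of the means is $(e-1)/(e-2)\approx2.39$.*

### 1.1 Results

We determine the trade-off exactly.

**Theorem 1.3.** *Fix $\alpha\ge1$ and $\epsilon\in(0,1]$, and suppose that $X$ has a log-concave joint tail. Using $O(n/\epsilon^4)$ samples and polynomial time, we can find a set $S$ with $c(S)\le\alpha C$ such that, with probability at least $1-e^{-(n+1)}$,*
$$f(S)\le\Big(\frac1{1-e^{-\alpha}}+\epsilon\Big)\min_{c(S^*)\le C}f(S^*).$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with budget $\alpha C$ achieves a constant factor below $1/(1-e^{-\alpha})$ on this class, even with unit costs.*

The exponent in the running time is $O(\epsilon^{-6})$. For small $\epsilon$, the theorem places the threshold budget for a $1+\epsilon$ approximation at $C\ln(1+1/\epsilon)$. We also show the following.

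1. For log-concave joint tails, the Lagrangean objective $f(S)+c(S)$ can be approximated within $\rho+\epsilon$, where $\rho\approx1.350$ is the positive root of $\rho(1-e^{-\rho})=1$. No constant below $\rho$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. Log-concave marginals are not enough. For uniform variables with arbitrary dependence, no constant factor is possible with any constant multiple of the budget, under the same complexity assumption.
3. If $X$ has a log-concave law (Definition 2.1), then $k$ adaptive probes improve on the best single variable by a factor of at most $2k+1$. They can improve on the best fixed set of $k$ by a factor $(1-o(1))k$. If only the joint tail is log-concave, the gap is unbounded for $k=3$.

The main tool is a thinning inequality (Theorem 4.2). Every set has a core of constant size with the following property. If we keep the core and a random $\theta$ fraction of the rest, the distribution of the minimum is stretched by at most about $1/\theta$. Although the best set is hard to find, a convex program can compete with its thinned version.

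### 1.2 Related Work

For independent variables, Eppstein and Lueker [8] showed that the unit-cost problem is NP-hard to approximate within any constant. The bicriteria formulation is from [11], as is the idea of truncating log-concave variables near the optimal value, which we reuse. Wang, Gupta and Williams [19] give bicriteria algorithms for adaptive probing of independent variables. The expected *maximum* of $k$ independent variables has approximation schemes [16, 18]. Applied to $\max(\tau-X_i,0)$ and combined with Lemma 2.3, these give a scheme for independent log-concave variables with unit costs. The constant $e/(e-1)$ is thus a cost of dependence.

The closest work on dependent variables is by Chawla et al. [5], who study the Lagrangean objective for arbitrary distributions given by samples. They note that approximating the best fixed set by a fixed set is as hard as SET COVER. By letting the algorithm stop adaptively, they come within $e/(e-1)$ of the best fixed set. See [3] for later work on stronger benchmarks. We output a fixed set under a hard budget, and we know of no earlier approximation threshold for this problem with dependent log-concave variables.

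The thinning inequality is related to Ball's theorem [2] that $x\mapsto1/\int_0^\infty F(tx)\,dt$ is convex for log-concave $F$. For identically distributed independent variables, the effect of log-concave tails on the benefit of replication is studied in [13]. Our algorithm uses the Poisson rounding of Dughmi, Roughgarden and Yan [7] and the pipage rounding of Ageev and Sviridenko [1]. The lower bounds use the repeated covering argument of Feige [9] and of Guha and Khuller [12].

## 2 Minimum-Element: Preliminaries

Write $Y_S=\min_{i\in S}X_i$, with $Y_\emptyset=\infty$. Let
$$F_S(t)=\Pr[Y_S\ge t]=F(t\mathbf 1_S),$$
so that $f(S)=\int_0^\infty F_S(t)\,dt$. Arithmetic on sampled values is counted at unit cost.

**Definition 2.1.** *The vector $X$ has a* log-concave joint tail *if $F$ is log-concave on $\mathbb R^n_+$. It has a* quasi-concave joint tail *if every set $\{x\in\mathbb R_+^n:F(x)\ge p\}$ is convex. A random vector has a* log-concave law *if it has a log-concave density on some affine subspace.*

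A log-concave joint tail is quasi-concave. We use Prékopa's theorem [17]: integrating out some variables of a log-concave function leaves a log-concave function. In particular, affine images of log-concave laws are log-concave laws.

**Proposition 2.2.** *Let $Z$ have a log-concave law, and let $X_i=\phi_i(Z)$, where each $\phi_i$ is concave and non-negative on the support of $Z$. Then $X$ has a log-concave joint tail.*

*Proof.* If $p$ is the density of $Z$, then $F(x)=\int p(z)\,\mathbf 1[\phi_i(z)\ge x_i\text{ for all }i]\,dz$. The integrand is log-concave in $(x,z)$. $\square$

Route latencies are linear in the link delays and shortest-path distances are concave in them, so both are covered.

**Lemma 2.3.** *Let $X$ have a log-concave joint tail. For $S\ne\emptyset$ and $\tau>0$, put $h=\frac1\tau\int_0^\tau F_S(t)\,dt$. Then $f(S)$ is finite and*
$$(1-h)f(S)\le(1-F_S(\tau))f(S)\le\tau h .$$

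*Proof.* The function $F_S$ is log-concave with $F_S(0)=1$, so $F_S(s+t)\le F_S(s)F_S(t)$. It therefore decays geometrically, and
$$f(S)-\tau h=\int_0^\infty F_S(\tau+t)\,dt\le F_S(\tau)f(S).$$
Finally, $F_S(\tau)\le h$ by monotonicity. $\square$

## 3 Hardness

The lower bounds apply to randomized polynomial-time algorithms that succeed with probability $2/3$. They hold even if the algorithm is given an explicit description of the distribution.

We use the theorem of Dinur and Steurer [6]: for every $\eta>0$, it is NP-hard to approximate SET COVER on $m$ elements within $(1-\eta)\ln m$. Empty sets are always discarded.

**Lemma 3.1.** *Let $\kappa>1$ and $a_0$ be constants. Suppose that a randomized polynomial-time procedure, given $k$ and a set system with a cover of size at most $k$, finds $ak$ sets, $0<a\le a_0$, that leave at most an $e^{-\kappa a}$ fraction of the elements uncovered. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

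*Proof.* The guarantee can be checked, so repetition makes the error probability negligible. Apply the procedure to the uncovered elements until none remain. This takes $R\le m$ rounds, with values $a_1,\dots,a_R$.

Some element is uncovered before the last round, so $\kappa\sum_{j<R}a_j\le\ln m$. The cover has size at most $k(\kappa^{-1}\ln m+a_0)$. Trying every $k$ gives an approximation factor $\kappa^{-1}\ln m+a_0$, which is NP-hard by [6]. $\square$

**Theorem 3.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following are impossible in polynomial time for vectors with a log-concave joint tail:*

*(a) for a constant $\alpha\ge1$ and unit costs, a constant factor $r<1/(1-e^{-\alpha})$ with budget $\alpha C$;*

*(b) a constant factor $r<\rho$ for the objective $f(S)+c(S)$.*

*Proof.* Let $U_1,\dots,U_n$ be sets over $m$ elements with a cover of size at most $k$. Build a directed network. The source has a link to each element $v$, whose delay $Z_v$ is an independent exponential of mean 1. Element $v$ has a link of delay zero to server $i$ whenever $v\in U_i$.

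The distance to server $i$ is $X_i=\min_{v\in U_i}Z_v$. This is a Marshall–Olkin distribution [14], and its joint tail is log-concave by Proposition 2.2. Moreover,
$$f(S)=1\Big/\Big|\bigcup_{i\in S}U_i\Big|.$$
We may assume $r>1$.

(a) Set $C=k$, so that the optimum is $1/m$. The algorithm returns $ak$ sets with $a\le\alpha$, and leaves at most a fraction $1-1/r<e^{-\alpha}$ uncovered. Write $1-1/r=e^{-\kappa\alpha}$ with $\kappa>1$. This is at most $e^{-\kappa a}$, so Lemma 3.1 applies.

(b) Let $b=\rho(\rho-1)$ and $c_i=b/(km)$. The optimum is at most $(1+b)/m$. If the algorithm returns $ak$ sets and leaves a fraction $e^{-z}$ uncovered, where $0<z\le\infty$, then
$$\frac1{1-e^{-z}}+ba\le r(1+b).$$
The function $z\mapsto1/(1-e^{-z})+bz$ is convex, and its derivative vanishes at $z=\rho$. Its minimum is therefore $\rho(1+b)$, so
$$b(z-a)\ge(\rho-r)(1+b).$$
We also have $ba\le r(1+b)$. Together these give $z\ge(\rho/r)a$. Lemma 3.1 applies with $\kappa=\rho/r$ and $a_0=r(1+b)/b$. $\square$

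The assumption has to concern the joint distribution.

**Proposition 3.3.** *Fix $r,\alpha\ge1$. If each $X_i$ is uniform on an interval but the dependence is arbitrary, then a factor $r$ with budget $\alpha C$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take $D=\lceil2rm\rceil$ disjoint copies of the set system above, with unit costs and $C=Dk$. Set $U_i$ contains a fraction $p_i\le1/D$ of all the elements. Draw a uniform element $v$ and an independent uniform $V\in[0,1]$. Put $X_i=V$ if $v\in U_i$, and $X_i=1+(1/p_i-1)V$ otherwise. Then $X_i$ is uniform on $[0,1/p_i]$.

A cover has value $1/2$. A family that leaves a fraction $u$ uncovered has value at least $uD/2$. An $r$-approximation therefore misses at most $rm$ elements, and covers at least half of the copies completely. One of these copies uses at most $2\alpha k$ sets, which gives a constant factor for SET COVER. $\square$

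## 4 The Thinning Inequality

For independent Bernoulli variables, dropping a constant fraction of the probes can increase $f$ exponentially. We show that a quasi-concave joint tail limits the damage to a rescaling, up to a small error in probability.

The first step holds for every distribution. It finds one small set that makes all remaining variables individually unimportant, at every threshold simultaneously. Define
$$\Delta_A(i,t)=F_A(t)-F_{A\cup\{i\}}(t)=\Pr[X_i<t\le Y_A].$$
This quantity can only decrease as $A$ grows. Call $A\subseteq S$ an *$\eta$-core* of $S$ if $\Delta_A(i,t)\le\eta$ for all $i\in S$ and all $t\ge0$.

**Lemma 4.1.** *For every $\eta>0$, every set $S$ has an $\eta$-core of size at most $1/\eta$.*

*Proof.* We sweep the thresholds from left to right, starting with $A_0=\emptyset$. If $A_{j-1}$ is not a core, let $t_j$ be the infimum of the $t$ for which $\Delta_{A_{j-1}}(i,t)>\eta$ for some $i\in S$.

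Each $\Delta_{A_{j-1}}(i,\cdot)$ is left-continuous and vanishes at 0, so the infimum is not attained. Hence some fixed $i_j\in S$ violates the bound along a sequence decreasing to $t_j$. Put $A_j=A_{j-1}\cup\{i_j\}$. Taking the limit along this sequence gives
$$\Pr[Y_{A_j}>t_j]\le\Pr[Y_{A_{j-1}}>t_j]-\eta .$$
Enlarging the set creates no new violations, so $t_1\le t_2\le\cdots$. By induction, $\Pr[Y_{A_j}>t_j]\le1-j\eta$. The process thus takes at most $1/\eta$ steps. $\square$

**Theorem 4.2.** *Let $X$ have a quasi-concave joint tail, let $0<\delta<\theta\le1$, and let $A$ be a $\delta^3$-core of $S$. Let $T$ contain each element of $S\setminus A$ independently with probability $\theta$. Then for every $t\ge0$,*
$$\mathbf E_T\big[F_{A\cup T}(t)\big]\le F_S\big((\theta-\delta)t\big)+\delta .$$

*Proof.* Fix $t$. Put $Q=F_{A\cup T}(t)$, and for $i\in S\setminus A$ put $Q_i=F_{A\cup(T\setminus\{i\})}(t)$.

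If $i\notin T$, then $Q_i=Q$. If $i\in T$, then $Q_i-Q$ is the probability that $X_i$ is the only variable of $A\cup T$ below $t$. These events are disjoint for different $i$. Since $A$ is a core,
$$0\le Q_i-Q\le\delta^3\qquad\text{and}\qquad\sum_i(Q_i-Q)\le1 .$$
The value $Q_i$ does not depend on whether $i\in T$. The Efron–Stein inequality, applied as for self-bounding functions [4, Chapter 3], gives
$$\operatorname{Var}Q\le\sum_i\mathbf E[(Q_i-Q)^2]\le\delta^3 .$$
By Chebyshev's inequality, the event $G=\{Q\ge\mathbf EQ-\delta\}$ has probability at least $1-\delta$.

For every outcome in $G$, the point $t\mathbf 1_{A\cup T}$ lies in the convex set $\{F\ge\mathbf EQ-\delta\}$. So does the average $tv$, where $v=\mathbf E[\mathbf 1_{A\cup T}\mid G]$. For every $i\in S$,
$$v_i\ge\Pr[i\in A\cup T\text{ and }G]\ge\theta-\delta .$$
As $F$ is non-increasing in each coordinate, $F_S((\theta-\delta)t)\ge F(tv)\ge\mathbf EQ-\delta$. $\square$

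## 5 Approximation Algorithms

Throughout this section, $\alpha\ge1$, $\theta=1-e^{-\alpha}$, and $0<\delta\le1/10$.

Draw $N=\lceil(n+1)/\delta^2\rceil$ samples of $X$, and let $\hat F_S$ be the empirical version of $F_S$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that $\sup_t|\hat F_S(t)-F_S(t)|>\delta$ has probability at most $2e^{-2N\delta^2}$. By a union bound, with probability at least $1-e^{-(n+1)}$,
$$|\hat F_S(t)-F_S(t)|\le\delta\qquad\text{for all }S\text{ and }t. \tag{1}$$
We assume (1) from now on. Everything else is deterministic.

### 5.1 Algorithm for Bounded Losses

Let $\nu$ be a probability measure on $[0,\infty)$ whose distribution function can be evaluated efficiently. Define
$$h(S)=\int F_S\,d\nu,\qquad\hat h(S)=\int\hat F_S\,d\nu .$$
Thus $h(S)$ is the expected value of the loss $\nu([0,Y_S])$, and $|\hat h-h|\le\delta$.

For each sample, the set $\{i:X_i<t\}$ takes at most $n+1$ values as $t$ varies. We can therefore write
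$$\hat h(S)=\sum_Bw_B\,\mathbf 1[B\cap S=\emptyset]$$
over at most $N(n+1)$ sets $B$, with non-negative weights that sum to 1.

For disjoint sets $A,U$ and $y\in[0,1]^U$, put
$$\Phi(y)=\sum_{B:\,B\cap A=\emptyset}w_B\prod_{i\in B\cap U}(1-y_i).$$
This equals $\mathbf E[\hat h(A\cup T)]$ when $T$ contains each $i\in U$ independently with probability $y_i$. Following [7], substitute $y_i=1-e^{-x_i}$ to obtain the convex function
$$\Psi(x)=\sum_{B:\,B\cap A=\emptyset}w_B\exp\Big(-\sum_{i\in B\cap U}x_i\Big).$$

> **THIN-AND-ROUND**$(\nu)$
>
> For each $A$ with $|A|\le\delta^{-3}$ and $c(A)\le C$:
>
> 1. Let $U=\{i\notin A:\hat h(A)-\hat h(A\cup\{i\})\le3\delta\}$.
> 2. Minimize $\Psi(x)$, within additive error $\delta/2$, subject to $x\in[0,\alpha]^U$ and $\sum_ic_ix_i\le\alpha C-c(A)$.
> 3. Let $y_i\ge0$ be $1-e^{-x_i}$, rounded down to a rational number by at most $\delta/(2n)$.
> 4. While two coordinates $y_i,y_j$ are fractional, intersect the line $\{y+s(c_j\mathbf e_i-c_i\mathbf e_j):s\in\mathbb R\}$ with $[0,1]^U$. Move to the endpoint with smaller $\Phi$.
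> 5. Let $S_A=A\cup\{i:y_i=1\}$.
>
> Output the set $S_A$ with the smallest $\hat h$.

*Figure 1: The algorithm for a bounded loss.*

Step 2 minimizes an explicit smooth convex function over a polytope. Each iteration of Step 4 makes another coordinate integral. The running time is thus polynomial for fixed $\alpha$ and $\delta$.

**Claim 5.1.** *Let $\Psi^*$ be the optimum in Step 2. Then $c(S_A)\le\alpha C$ and $\hat h(S_A)\le\Psi^*+4\delta$.*

*Proof.* Step 3 gives $y\le x$, and Step 4 preserves $\sum_ic_iy_i$. This proves the cost bound.

All partial derivatives of $\Phi$ lie in $[-1,0]$, so $\Phi(y)\le\Psi^*+\delta$ after Step 3. On the line in Step 4, $\Phi$ is a quadratic in $s$ with leading coefficient $-c_ic_j\,\partial_i\partial_j\Phi\le0$. It is minimized at an endpoint, so Step 4 never increases it.

If the final $y$ is integral, then $\hat h(S_A)=\Phi(y)$. Otherwise exactly one coordinate $j\in U$ is fractional. The decrease in $\hat h$ from adding $j$ to $S_A$ is at most the decrease from adding it to $A$. Hence
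$$\Phi(y)\ge\hat h(S_A\cup\{j\})\ge\hat h(S_A)-3\delta. \qquad\square$$

**Theorem 5.2.** *Let $X$ have a quasi-concave joint tail, and assume (1). The output $S$ has cost at most $\alpha C$, and for every $S^*$ of cost at most $C$,*
$$h(S)\le\hat h(S)+\delta\le\int F_{S^*}\big((\theta-\delta)t\big)\,d\nu(t)+7\delta .$$

*Proof.* By Lemma 4.1, the algorithm tries some $\delta^3$-core $A$ of $S^*$. For $i\in S^*\setminus A$, (1) gives
$$\hat h(A)-\hat h(A\cup\{i\})\le\delta^3+2\delta\le3\delta,$$
so $i\in U$. The point $x=\alpha\mathbf 1_{S^*\setminus A}$ is feasible, because $\alpha(c(S^*)-c(A))\le\alpha C-c(A)$.

At this point $1-e^{-x_i}=\theta$ on $S^*\setminus A$. With $T$ as in Theorem 4.2, that theorem and (1) give
$$\Psi^*\le\mathbf E[\hat h(A\cup T)]\le\int F_{S^*}\big((\theta-\delta)t\big)\,d\nu(t)+2\delta .$$
Now apply Claim 5.1. $\square$

**Remark.** Taking $\nu$ to be a point mass gives a statement about deadlines. If some feasible set has $\Pr[Y_{S^*}\ge t]=p$ for a given $t$, we find a set with $\Pr[Y_S\ge t/(\theta-\delta)]\le p+7\delta$. Only quasi-concavity is needed, so this includes heavy tails such as $F(x)=(1+\sum_i\lambda_ix_i)^{-a}$.

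### 5.2 The Expected Minimum

We now take $\nu$ uniform on $[0,\tau]$, which amounts to truncating the variables at $\tau$. Lemma 2.3 converts the truncated value into an upper bound on the true one. Together with Theorem 3.2(a), the next result proves Theorem 1.3.

**Theorem 5.3.** *Let $X$ have a log-concave joint tail, and let $f^*$ be the optimum for budget $C$. Fix $\epsilon\in(0,1]$, put $\gamma=\epsilon/30$ and $\delta=\gamma^2$, and assume (1). In polynomial time we can find a set $S$ and a number $\beta$ with $c(S)\le\alpha C$ and*
$$f(S)\le\beta\le(1/\theta+\epsilon)f^*.$$

*Proof.* We first locate $f^*$ roughly. Let $q_i$ be the largest $t$ with $\hat F_{\{i\}}(t)\ge1/2$. Then $F_{\{i\}}(q_i)\ge1/4$, so $\mathbf EX_i\ge q_i/4$. Lemma 2.3 gives
$$\Pr[X_i<t]\cdot\mathbf EX_i\le t. \tag{2}$$
For $t>q_i$ this probability is at least $1/4$, so $\mathbf EX_i\le4q_i$.

Let $q=\min_iq_i$. If $q=0$, the corresponding variable is almost surely zero, and we return it with $\beta=0$. Otherwise, (2) and a union bound give $F_S(t)\ge1-4nt/q$ for every $S$. Since singletons are feasible,
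$$q/(8n)\le f^*\le4q .$$

For each $\tau=2^{-j}\cdot4q/\gamma$ with $0\le j\le\lceil\log_2(32n)\rceil$, run THIN-AND-ROUND with $\nu$ uniform on $[0,\tau]$. Let $S_\tau$ be its output and put $u=\hat h(S_\tau)+\delta$. Define $\beta_\tau=\tau u/(1-u)$ if $u<1$, and $\beta_\tau=\infty$ otherwise. As $u\ge h(S_\tau)$, Lemma 2.3 shows that $f(S_\tau)\le\beta_\tau$. Return the pair with the smallest $\beta_\tau$.

One of the values tried satisfies $f^*/\gamma\le\tau\le2f^*/\gamma$. For this value, Theorem 5.2 gives
$$u\le\frac{f^*}{(\theta-\delta)\tau}+7\gamma^2 .$$
Since $\theta-\delta>1/2$ and $\gamma\le1/30$, we get $u\le3\gamma$ and $\tau u\le(1/\theta+15\gamma)f^*$. Therefore
$$\beta_\tau\le(1+4\gamma)(1/\theta+15\gamma)f^*\le(1/\theta+30\gamma)f^*. \qquad\square$$

### 5.3 The Lagrangean Objective

The next bound matches Theorem 3.2(b).

**Theorem 5.4.** *For log-concave joint tails and fixed $\epsilon\in(0,1]$, the objective $f(S)+c(S)$ can be approximated within $\rho+2\epsilon$ in polynomial time, with probability at least $1-e^{-(n+1)}$.*

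*Proof.* Take $\alpha=\rho$, so that $1/\theta=\rho$. Try all budgets $C=(1+\epsilon)^j\min_ic_i$, $j\ge0$, up to $(1+\epsilon)\sum_ic_i$. For each, discard the variables of cost above $C$ and apply Theorem 5.3, always using the same samples. Return the set that minimizes $\beta+c(S)$.

For an optimal $S^*$, some budget satisfies $c(S^*)\le C\le(1+\epsilon)c(S^*)$. For that budget,
$$\beta+c(S)\le(\rho+\epsilon)f(S^*)+\rho(1+\epsilon)c(S^*). \qquad\square$$

## 6 The Adaptive Model

With dependent variables, one probe can indicate where to probe next. We now allow a strategy to make at most $k$ probes, each chosen as a measurable function of the earlier answers and its own random bits. Its value is the expectation of the smallest answer. The *adaptivity gap* is the value of the best fixed set of at most $k$ variables divided by that of the best strategy.

A log-concave joint tail does not bound this gap.

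**Example 6.1.** *Let $Z_1,\dots,Z_m$ be independent exponentials of mean 1. The variables are the $Z_j$, together with $1+\min_jZ_j$ and $1+\min_j(Z_j+j\eta)$. Proposition 2.2 applies. Any fixed set of three has value at least $(1-e^{-3})/3$.*

*As $\eta\downarrow0$, both minima are attained at the same index $j$ with probability tending to 1. The last two variables then differ by $j\eta$, so a third probe finds the smallest $Z_j$. The adaptive value tends to $1/m$.*

For log-concave laws, which include the latencies of fixed routes, the gap is bounded. We compare $X$ with a copy contracted toward its mean, on which no strategy can find a small value. The two vectors may be far apart in distribution, but their $k$-dimensional projections are comparable.

**Lemma 6.2.** *Let $Z$ have a log-concave law in dimension at most $k$, let $0<s<1$, and put $Z'=(1-s)Z+s\mathbf EZ$. For every Borel set $D$,*
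$$\Pr[Z\in D]\ge(1-s)^{2k}\Pr[Z'\in D].$$

*Proof.* Let $p$ be the density of $Z$ on its affine hull, which has dimension $d\le k$. The case $d=0$ is trivial. Fradelizi [10] proved that a log-concave density in dimension $d$ satisfies $\sup p\le e^dp(\mathbf EZ)$.

At the point $z=(1-s)w+s\mathbf EZ$, the density of $Z'$ is $p'(z)=(1-s)^{-d}p(w)$. Hence
$$p(z)\ge p(w)^{1-s}p(\mathbf EZ)^s\ge e^{-ds}p(w)=\big((1-s)e^{-s}\big)^dp'(z)\ge(1-s)^{2k}p'(z). \qquad\square$$

**Theorem 6.3.** *Let $X$ be non-negative with a log-concave law, and let $\mu=\min_i\mathbf EX_i$. The smallest answer $W$ of any adaptive strategy with at most $k$ probes satisfies*
$$\Pr[W\ge s\mu]\ge(1-s)^{2k}\quad(0<s<1),\qquad\text{and hence}\qquad\mathbf EW\ge\frac{\mu}{2k+1}.$$
*In particular, the adaptivity gap is at most $2k+1$.*

*Proof.* Fix the strategy's random bits. Let $\sigma$ be a sequence of at most $k$ indices. Whether the strategy, run on a vector $x$, probes exactly $\sigma$ depends only on the subvector $x_\sigma$. Let $D_\sigma$ consist of the subvectors on which it does so and whose entries are all at least $s\mu$.

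Every coordinate of $X'=(1-s)X+s\mathbf EX$ is at least $s\mu$. So exactly one of the events $X'_\sigma\in D_\sigma$ occurs. Each $X_\sigma$ has a log-concave law, and Lemma 6.2 gives
$$\Pr[W\ge s\mu]=\sum_\sigma\Pr[X_\sigma\in D_\sigma]\ge(1-s)^{2k}\sum_\sigma\Pr[X'_\sigma\in D_\sigma]=(1-s)^{2k}.$$
Integrating over $s$ bounds $\mathbf EW$. A single fixed probe achieves $\mu$, which bounds the gap. $\square$

**Theorem 6.4.** *For every $k\ge2$, there is a non-negative vector with a log-concave law on which $k$ adaptive probes achieve value $1/k$, while every nonempty fixed set satisfies*
$$f(S)\ge1-2\sqrt{(\ln|S|)/k}.$$
*The adaptivity gap can therefore be $(1-o(1))k$.*

*Proof.* Let $d=k-1$, and let $Z$ be uniform on the unit $\ell_1$ ball of $\mathbb R^d$. For $v\in\{-1,1\}^d$, put $X_v=1-\langle v,Z\rangle$.

Probing $d$ linearly independent sign vectors reveals $Z$. The last probe uses the signs of $Z$ and returns $1-\|Z\|_1$, whose mean is $1/(d+1)=1/k$.

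Conditioned on $|Z_1|,\dots,|Z_d|$, the signs of $Z$ are independent and uniform. Each $\langle v,Z\rangle$ is then sub-Gaussian with variance parameter $\|Z\|_2^2$. The maximal inequality for sub-Gaussian variables [4, Section 2.5] gives
$$\mathbf E\max_{v\in S}\langle v,Z\rangle\le\sqrt{2\ln|S|}\;\mathbf E\|Z\|_2 .$$
Finally, $\mathbf E\|Z\|_2^2=2d/((d+1)(d+2))\le2/k$. $\square$

## 7 Conclusions

A log-concave joint tail makes MINIMUM-ELEMENT approximable from samples, without independence and without extra budget. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold for budget $\alpha C$, $\alpha\ge1$, is $1/(1-e^{-\alpha})$.

Three questions remain. Our hard instances use shortest-path distances, which need not have a log-concave law. We do not know whether log-concave laws admit a better factor, or even an approximation scheme. We also do not know whether the running time can be made polynomial in $1/\epsilon$. Finally, the worst-case adaptivity gap for log-concave laws lies between $(1-o(1))k$ and $2k+1$, and its leading constant is open.
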